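# Translating Disjunctive Logic Programs with Inheritance: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Buccafurri, Faber and Leone translate DLP<sup><</sup>, disjunctive logic programming with inheritance, into plain disjunctive logic programming, and state that the translation preserves answer sets. As printed, this theorem is false in both directions, as programs with at most four rules show.

We add one rule schema to their algorithm and prove the full statement for the amended algorithm. For every finite function-free DLP<sup><</sup> program, with its variables instantiated over its own constants, erasing the auxiliary literals is a bijection from the consistent answer sets of the translation onto the answer sets of the program. The proof consists of one short lemma on minimal models and an unfolding of the definition of overriding.

The argument adapts to the variant semantics in which an overriding rule must have a true body. For that variant, the unamended algorithm is shown to be correct whenever no literal of a disjunctive head occurs in a head of another object.

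## 1 Introduction

The language DLP<sup><</sup> of Buccafurri, Faber and Leone (2002), cited below as BFL, distributes disjunctive rules over a hierarchy of objects. A rule of a general object may be overridden by conflicting rules of more specific ones. The implementation of the language rests on a rewriting algorithm, which maps a program $\mathcal P$ to an inheritance-free program $DLP(\mathcal P)$. The central technical result of BFL, their Theorem 4, asserts that the two programs have the same answer sets up to auxiliary literals. Its proof takes several pages. It builds a family of candidate models and treats the two directions separately.

That statement cannot be proved as it stands. The algorithm replaces each head literal by a copy tagged with its object and derives the literal from its copies, but it never derives a copy from the literal. Minimality is therefore tested on the copies, and this changes the meaning of disjunction. Supplying the missing implication makes the theorem true. It also makes the proof short, because all auxiliary literals are then determined by the original ones.

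Our contributions are as follows.

- We refute each direction of the printed theorem.
- We prove both directions, together with uniqueness, for the algorithm extended by one rule per head literal (Theorem 1). The semantics is that of BFL. Variables, disjunction, both negations, strict rules and multiple inheritance are all allowed. The proof uses no result from the literature.
- We adapt the proof to *causal* overriding, where the overriding rule must have a true body (Theorem 2). We also determine what the unamended algorithm computes when literals of disjunctive heads are not shared with heads of other objects (Theorem 3).
- We recover the complexity results of BFL for ground programs from Theorem 1 and the known complexity of plain programs.

Sections 2 and 3 recall the syntax and the semantics. Section 4 contains the algorithm, the counterexamples and the main proof. Section 5 deals with causal overriding and Section 6 with complexity. Section 7 discusses related work, and Section 8 concludes. Numbered references to BFL follow the arXiv version.

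## 2 Syntax of DLP<sup><</sup>

Terms are variables or constants. A *literal* is an atom $p(\bar t)$ or a strongly negated atom $\neg p(\bar t)$. We write it as $\phi(\bar t)$, where $\phi$, which is $p$ or $\neg p$, is an *adorned predicate*. Complements are denoted by $\neg.L$ and $\neg.\phi$.

A *rule* $r$ has the form

$$L_1\vee\dots\vee L_n\leftarrow B_1,\dots,B_k,\ \mathtt{not}\ B_{k+1},\dots,\mathtt{not}\ B_m \qquad (n\ge 1),$$

where the $L_i$ and $B_j$ are literals. It is either *defeasible* (ending in ".") or *strict* (ending in "!"). We write $Body(r)$ for its right-hand side, and put

$$Head(r)=\{L_1,\dots,L_n\},\quad Body^+(r)=\{B_1,\dots,B_k\},\quad Body^-(r)=\{B_{k+1},\dots,B_m\}.$$

A *program* $\mathcal P$ is a finite set of *objects*, each holding finitely many rules, with a strict partial order $<$ on the objects. We read $o_1<o$ as "$o_1$ is more specific than $o$". In examples, the declaration $o_2:o_1$ means $o_2<o_1$.

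The *ground rules* of an object are the instances of its rules over the set $U_{\mathcal P}$ of constants of $\mathcal P$. Ground rules of different objects count as different. If $U_{\mathcal P}$ is empty, rules with variables have no instances, and we discard them before translating. Thus every rule has a ground instance.

## 3 Semantics of DLP<sup><</sup>

An *interpretation* is a set $M$ of ground literals of $\mathcal P$ that is *consistent*, i.e., contains no complementary pair. The body of a ground rule $r$ is *true* in $M$ if $Body^+(r)\subseteq M$ and $Body^-(r)\cap M=\emptyset$. The rule is *satisfied* in $M$ if its body is not true or its head meets $M$.

A ground program is *positive* if it does not contain $\mathtt{not}$. In speaking of its models and minimal models, we treat literals as unrelated atoms.

The next two definitions restate Definitions 1–4 of BFL.

**Definition 1.** A ground rule $r$ of an object $o$ is *overridden* in $M$ if it is defeasible, its body is true in $M$, and every $L\in Head(r)$ satisfies the following condition:

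> (O) $\neg.L\in M$, and $\neg.L\in Head(s)$ for some ground rule $s$ of an object $o_1<o$. ∎

**Definition 2.** The positive program $G_M(\mathcal P)$ consists of the rules $Head(r)\leftarrow Body^+(r)$, for all ground rules $r$ that are not overridden in $M$ and have $Body^-(r)\cap M=\emptyset$. An interpretation $M$ is an *answer set* of $\mathcal P$ if it is a minimal model of $G_M(\mathcal P)$. ∎

BFL also require every ground rule to be satisfied or overridden in $M$. This is automatic: a non-overridden rule with a true body contributes to $G_M(\mathcal P)$, so its head meets $M$.

For a plain ground program $Q$, the *reduct* $Q^Y$ consists of the rules $Head(r)\leftarrow Body^+(r)$ with $r\in Q$ and $Body^-(r)\cap Y=\emptyset$. A *consistent answer set* of $Q$ is a consistent set $Y$ that is a minimal model of $Q^Y$ (Gelfond and Lifschitz 1991).

**Remark 1.** Whether $M$ is a minimal model of a positive program does not depend on the rules whose bodies are not contained in $M$. Indeed, every subset of $M$ satisfies them.

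## 4 From DLP<sup><</sup> to Plain DLP

### 4.1 The Rewriting Algorithm

An adorned predicate $\phi$ is *threatened in* $o$ if it occurs in the head of a defeasible rule of $o$, and $\neg.\phi$ occurs in a head of some object $o_1<o$. A rule of $o$ is *threatened* if it is defeasible and all its head predicates are threatened in $o$.

The algorithm uses new, primed predicates. For a literal $L=\phi(\bar t)$ and a rule $r$ of $o$ with head $\phi_1(\bar t_1)\vee\dots\vee\phi_n(\bar t_n)$, we abbreviate

$$L^o=\phi'(o,\bar t),\qquad ovr(L,o)=ovr'(\phi,o,\bar t),\qquad ovr(r)=ovr'(r,o,\bar t_1,\dots,\bar t_n).$$

The first argument of $ovr'$ is a fresh constant naming $\phi$ or $r$. For a ground instance of $r$, the same notation denotes the corresponding ground atom.

The program $DLP(\mathcal P)$ of BFL (their Figure 2) consists of the rules below. Here $r$ is a rule of $o$ with head $L_1\vee\dots\vee L_n$, and $Z,\bar X$ are distinct variables.

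| | Rule | Generated for |
|---|---|---|
| (a) | $prec'(o_1,o)$ | all $o_1<o$ |
| (b) | $ovr(\phi(\bar X),o)\leftarrow (\neg.\phi(\bar X))^Z,\ prec'(Z,o)$ | $\phi$ threatened in $o$ |
| (c) | $ovr(r)\leftarrow ovr(L_1,o),\dots,ovr(L_n,o)$ | threatened $r$ |
| (d) | $L_1^o\vee\dots\vee L_n^o\leftarrow Body(r),\ \mathtt{not}\ ovr(r)$ | every $r$, with the last literal omitted if $r$ is not threatened |
| (e) | $\phi(\bar X)\leftarrow \phi(\bar X)^Z$ | every $\phi$ occurring in $\mathcal P$ |
| (f) | $\leftarrow\phi(\bar X),\ \neg.\phi(\bar X)$ | $\phi$ and $\neg.\phi$ both occurring in heads |

In grounding a translation, $Z$ ranges over the objects and all other variables range over $U_{\mathcal P}$. (Otherwise a fact such as $p(X)$ would be instantiated with the new constants.) By Remark 1, the constraints (f) have no effect on consistent answer sets, so we ignore them from now on.

Let $\pi(Y)$ be the set of unprimed literals in $Y$. Theorem 4 of BFL makes two assertions about every program $\mathcal P$.

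- **Completeness.** Each answer set of $\mathcal P$ equals $\pi(Y)$ for some consistent answer set $Y$ of $DLP(\mathcal P)$.
- **Soundness.** If $Y$ is a consistent answer set of $DLP(\mathcal P)$, then $\pi(Y)$ is an answer set of $\mathcal P$.

### 4.2 Counterexamples

**Example 1 (soundness fails).** Take the program

$$o_1\ \{\,a\vee b.\,\}\qquad\qquad o_2:o_1\ \{\,a.\,\}$$

Nothing is threatened, and the only answer set is $\{a\}$. The translation consists of

$$prec'(o_2,o_1).\qquad a^{o_1}\vee b^{o_1}.\qquad a^{o_2}.\qquad a\leftarrow a^Z.\qquad b\leftarrow b^Z.$$

The set $Y=\{prec'(o_2,o_1),\,b^{o_1},\,a^{o_2},\,a,\,b\}$ is a minimal model of this positive program, but $\pi(Y)=\{a,b\}$. ∎

**Example 2 (completeness fails).** Take the program

$$o_1\ \{\,p.\quad \neg p.\,\}\qquad\qquad o_2:o_1\ \{\,\neg p\vee q.\quad q.\,\}$$

In $M=\{\neg p,q\}$, exactly the fact $p$ is overridden. Since $M$ is the least model of the other three rules, it is an answer set.

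In the translation, $q^{o_2}$ is a fact, and $(\neg p)^{o_2}$ occurs in no head other than $(\neg p)^{o_2}\vee q^{o_2}$. Hence no answer set contains $(\neg p)^{o_2}$, and so none contains an $ovr'$ atom. Both facts of $o_1$ then fire, yielding $p$ and $\neg p$. There is no consistent answer set. ∎

**Example 3 (completeness fails without disjunction).** Take the program

$$o_1\ \{\,p.\quad\neg p.\,\}\qquad\qquad o_2:o_1\ \{\,\neg p\leftarrow q.\,\}$$

Condition (O) does not require the body of $s$ to be true, so $\{\neg p\}$ is an answer set. The translation cannot derive $(\neg p)^{o_2}$, and as before it has no consistent answer set. ∎

Example 3 depends on the exact wording of (O). Examples 1 and 2 do not, since all their bodies are empty.

The examples also locate two invalid steps in the proof of BFL. For soundness, that proof removes literals and their tagged copies from a model and asserts that a model remains. Removing $b$ and $b^{o_1}$ in Example 1 shows otherwise. For completeness, it asserts that every model of the reduct contains the atoms recording overriding. Example 2 shows otherwise.

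### 4.3 The Amended Algorithm and Its Correctness

Let $DLP^+(\mathcal P)$ be $DLP(\mathcal P)$ together with

> (g) $\quad L^o\leftarrow L,\quad$ for each literal $L$ in the head of a rule of $o$.

**Theorem 1.** *For every DLP<sup><</sup> program $\mathcal P$, the map $\pi$ is a bijection from the consistent answer sets of $DLP^+(\mathcal P)$ onto the answer sets of $\mathcal P$. In particular, $DLP^+$ is sound and complete.*

Let $Q$ be the grounding of $DLP^+(\mathcal P)$. For a set $N$ of unprimed ground literals, let $N^*$ be the least superset of $N$ closed under the rules (a), (b), (c) and (g). These rules have no $\mathtt{not}$ and a single, primed head literal. Therefore $N^*$ exists, it grows with $N$, and $\pi(N^*)=N$. Only (g) produces tagged literals, so

$$L^o\in N^*\iff L\in N\text{ and }L\text{ is in the head of a ground rule of }o.\tag{1}$$

In particular, $N^*$ is consistent if and only if $N$ is.

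For a set $Y$ of ground literals, let $R_Y$ consist of the rules $Head(r)\leftarrow Body^+(r)$, for those ground rules $r$ of $\mathcal P$ whose rule (d) is not deleted in forming $Q^Y$.

**Lemma 1.** *The minimal models of $Q^Y$ are exactly the sets $N^*$ with $N$ a minimal model of $R_Y$.*

*Proof.* We first show that $*$ and $\pi$ carry models to models.

(i) *If $N$ is a model of $R_Y$, then $N^*$ is a model of $Q^Y$.* The rules (a), (b), (c), (g) hold by construction, and (e) holds by (1). Consider a surviving rule (d), coming from a ground rule $r$ of $o$, whose body is contained in $N^*$. Then $Body^+(r)\subseteq N$, so some $L\in Head(r)$ lies in $N$. By (1), $L^o\in N^*$.

(ii) *If $X$ is a model of $Q^Y$, then $\pi(X)$ is a model of $R_Y$ and $\pi(X)^*\subseteq X$.* The first assertion follows from (d) and (e). The second holds because $X$ is closed under the rules defining $*$.

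Now let $X$ be a minimal model of $Q^Y$, and put $N=\pi(X)$. By (ii) and (i), $N$ is a model of $R_Y$ and $N^*$ is a model of $Q^Y$ inside $X$. Hence $X=N^*$. If $N_0\subseteq N$ is a model of $R_Y$, then $N_0^*$ is also a model inside $X$. Hence $N_0^*=X$, and $N_0=N$.

Conversely, let $N$ be a minimal model of $R_Y$. By (i), $N^*$ is a model of $Q^Y$. If $X\subseteq N^*$ is a model too, then $\pi(X)\subseteq N$ is a model of $R_Y$ by (ii). Hence $\pi(X)=N$, and (ii) gives $N^*\subseteq X$. ∎

*Proof of Theorem 1.* Fix an interpretation $M$. By Lemma 1, the only possible answer set $Y$ of $Q$ with $\pi(Y)=M$ is the consistent set $M^*$. It is an answer set exactly when $M$ is a minimal model of $R_{M^*}$. By Remark 1, it now suffices to show that $R_{M^*}$ and $G_M(\mathcal P)$ have the same rules with body contained in $M$.

A ground rule whose body is not true in $M$ contributes such a rule to neither program. So let $r$ be a ground rule of $o$ whose body is true in $M$. We must show that its rule (d) is deleted exactly when $r$ is overridden in $M$.

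If $r$ is an instance of a rule that is not threatened, neither happens, because $r$ is strict or some head literal fails (O). Otherwise $r$ is defeasible, and

$$\begin{aligned}
ovr(r)\in M^*&\iff ovr(L,o)\in M^*\text{ for all }L\in Head(r)&&\text{by (c)}\\
&\iff\text{each }L\in Head(r)\text{ has some }o_1<o\text{ with }(\neg.L)^{o_1}\in M^*&&\text{by (a), (b)}\\
&\iff\text{each }L\in Head(r)\text{ satisfies (O)}&&\text{by (1).}
\end{aligned}$$

The first condition says that rule (d) is deleted, and the last that $r$ is overridden. ∎

**Example 4.** In Example 1, the new rule $a^{o_1}\leftarrow a$ puts $a^{o_1}$ into every model, so no minimal model contains $b^{o_1}$. In Examples 2 and 3, the new rule $(\neg p)^{o_2}\leftarrow\neg p$ switches off the fact $p$, and the missing answer set is recovered. ∎

## 5 Causal Overriding

In view of Example 3, one may prefer that only applicable rules be able to override. Call a rule *causally overridden* in $M$ if it is overridden and, for each head literal, the rule $s$ in (O) can be chosen with a body true in $M$. *Causal answer sets* are defined as in Definition 2, with this notion in place of overriding.

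Let $DLP^c(\mathcal P)$ be $DLP(\mathcal P)$ together with

> (g′) $\quad L^o\leftarrow L,\ Body(s),\quad$ for each rule $s$ of $o$ and each $L\in Head(s)$.

**Theorem 2.** *For every DLP<sup><</sup> program $\mathcal P$, the map $\pi$ is a bijection from the consistent answer sets of $DLP^c(\mathcal P)$ onto the causal answer sets of $\mathcal P$.*

*Proof.* Fix an interpretation $M$, and consider only sets $Y$ with $\pi(Y)=M$. The rules (g′) have the same reduct for all these $Y$. Define $N^*$ with this reduct in place of (g). The right-hand side of (1) becomes:

> $L\in N$, and $L\in Head(s)$ for some ground rule $s$ of $o$ with $Body^+(s)\subseteq N$ and $Body^-(s)\cap M=\emptyset$.

The proof of Lemma 1 uses (1) twice, both times in (i). The first use needs only that $L^o\in N^*$ implies $L\in N$. In the second we may take $s=r$, since $Body^+(r)\subseteq N$ and the rule (d) of $r$ survives. So the lemma holds for these $Y$.

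For $N=M$, the new condition says that the body of $s$ is true in $M$. The chain of equivalences in the proof of Theorem 1 therefore ends in causal overriding, and the rest of that proof is unchanged. ∎

We can now say when no amendment is needed. Call $\mathcal P$ *separated* if, whenever a ground rule has two or more distinct head literals, none of them occurs in the head of a ground rule of another object. Every disjunction-free program is separated. The programs of Examples 1 and 2 are not.

**Theorem 3.** *If $\mathcal P$ is separated, then $\pi$ is a bijection from the consistent answer sets of the unamended translation $DLP(\mathcal P)$ onto the causal answer sets of $\mathcal P$. These are exactly the answer sets in which every overridden rule is causally overridden. In particular, $DLP$ is sound on separated programs.*

*Proof.* Let $Q_0\subseteq Q_1$ be the groundings of $DLP(\mathcal P)$ and $DLP^c(\mathcal P)$. For the first assertion, by Theorem 2, it suffices to show that they have the same consistent answer sets. We use *support*: every element of a minimal model of a positive program is in the head of a rule whose body the model contains, since otherwise the element could be dropped.

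Let $Y$ be a consistent answer set of $Q_0$ or of $Q_1$, and choose a minimal model $X\subseteq Y$ of $Q_0^Y$. We claim that $X$ is a model of $Q_1^Y$. Take a rule $L^o\leftarrow L,Body^+(s)$ in the reduct of (g′) whose body is contained in $X$.

- Suppose that $s$ has several distinct head literals. Support for $L$ in $X$ gives some $L^{o_1}\in X$. Support for $L^{o_1}$ shows that $L$ occurs in a ground head of $o_1$. By separation, $o_1=o$.
- Suppose that $Head(s)=\{L\}$. If $s$ were threatened and $ovr(s)\in Y$, support in $Y$ through (c) and (b) would give some $(\neg.L)^{o_1}\in Y$. By (e), $Y$ would contain $\neg.L$ as well as $L$, which is impossible. So the rule (d) of $s$ survives in $Q_0^Y$, and it yields $L^o\in X$.

This proves the claim. Thus $X$ is a model of both reducts, and $X=Y$ by the minimality of $Y$. So $Y$ is a minimal model of $Q_0^Y$ and a model of its superset $Q_1^Y$. It is therefore an answer set of both programs.

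For the second assertion, note that a rule overridden in $M$ is not satisfied in $M$: its body is true and the complements of all its head literals lie in $M$. In a causal answer set, every unsatisfied rule is causally overridden, so the two notions of overriding coincide there. Finally, whenever they coincide in $M$, the set $M$ is an answer set if and only if it is a causal one. ∎

## 6 Computational Complexity

*Brave reasoning* asks whether a given ground literal belongs to some answer set, and *cautious reasoning* whether it belongs to all of them. For the consistent answer sets of plain ground disjunctive programs, these problems are $\Sigma_2^P$-complete and $\Pi_2^P$-complete, respectively (Eiter and Gottlob 1995; see also Leone et al. 2006). Theorems 1 and 2 of BFL are unaffected by the counterexamples, and they follow at once from our Theorem 1.

**Corollary 1.** *On ground DLP<sup><</sup> programs, brave reasoning is $\Sigma_2^P$-complete and cautious reasoning is $\Pi_2^P$-complete.*

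*Proof.* Regard each ground atom as a predicate of arity zero. The only variable of $DLP^+(\mathcal P)$ is then $Z$, so its grounding can be computed in polynomial time. Theorem 1 gives membership. For hardness, place a plain program in a single object. No rule can be overridden, so Definition 2 yields exactly its consistent answer sets. ∎

## 7 Related Work

### 7.1 Auxiliary Atoms in Disjunctive Programs

The language, the rules (a)–(f) and the intended theorem are due to BFL. The device behind the amendment is not new either. Pearce et al. (2002), in translating nested programs, tie each label to the literal it names by rules in both directions. They prove faithfulness by extending each interpretation canonically to the labels, within the logic of here-and-there. Lemma 1 is an elementary argument of the same kind, and it is also close to the lemma on explicit definitions of Ferraris (2005).

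It is known that auxiliary atoms in disjunctive heads can produce non-minimal projections, as in Example 1. This phenomenon underlies the *forks* of Aguado et al. (2019). We know of no earlier observation that it invalidates the DLP<sup><</sup> translation.

### 7.2 Updates in Logic Programs

Eiter et al. (2002) translate sequences of disjunction-free programs using tagged literals and rejection atoms, and relate such sequences to inheritance programs. Our notion of causal overriding is their rejection condition, carried over to disjunctive heads and partial orders. On disjunction-free, linearly ordered programs, Theorem 3 is the counterpart of their characterization of update answer sets. They establish the meaning of the rejection atoms by induction along the sequence. No such induction is needed here, because (1) reads the tagged literals directly off the interpretation.

### 7.3 Other Semantics for Inheritance

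Costantini et al. (2002) propose to modify the semantics of DLP<sup><</sup> because of unintuitive conclusions in inheritance reasoning. Only the abstract of that paper was available to us. Theorem 1 leaves the semantics as it is and changes the translation.

## 8 Conclusion

The translation theorem for DLP<sup><</sup> is false as printed, and it holds for all programs once the rules $L^o\leftarrow L$ are added. With these rules, the auxiliary part of an answer set is the closure of its visible part under definite rules. Minimal models then correspond one to one, and it remains only to unfold the definition of overriding. These findings concern the published algorithm. We have not examined its implementation in the DLV system.
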